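# The Do-Calculus Derives Every Valid Sum–Product–Quotient Estimand

Claude

*Autonomous unpublished manuscript*

**Abstract**

The completeness theorem for the do-calculus promises one estimand for each identifiable causal query. We prove that the do-calculus, with ordinary algebra, derives all of them. The result covers formulas built from probabilities by products, quotients and summation over variables, and linear combinations of such formulas. A formula counts as valid if it is correct in every positive model of the diagram, with finite state spaces of any size. We show that each formula has a unique normal form, and that deciding validity is polynomial-time equivalent to graph isomorphism. The valid estimands of a query can therefore be recognized and enumerated. The same procedure decides from the diagram whether two estimands always have equal asymptotic variance, and whether one is always at least as efficient as every affine combination of the two.

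## 1 INTRODUCTION

A causal diagram allows some queries $P(y\mid do(x))$ to be answered from observational data. The answer takes the form of an *estimand*, a formula in the observed probabilities. The ID algorithm finds one whenever the query is identifiable, and its output can be derived by the do-calculus [Tian and Pearl, 2002, Shpitser and Pearl, 2006, Huang and Valtorta, 2006]. This is the established sense in which the do-calculus is complete. It says nothing about the other correct formulas for the same query.

Those other formulas matter because their variances differ. Graphical comparisons are available for back-door estimands [Rotnitzky and Smucler, 2020, Smucler et al., 2022]. Raichev et al. [2026] give one for front-door estimands and show how to choose between given candidates using data. They close with two problems for general nested estimands: enumerating the valid ones, and comparing their variances from the graph.

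Both problems lead to a prior question: given a diagram and a formula, is the formula correct? Freni et al. [2026] call this *verification*. They show that a complete identification algorithm does not solve it, and they propose a randomized test within parametric families. Exact graphical answers exist for the adjustment formula [Shpitser et al., 2010] and the front-door formula [arXiv:2612.17270]. Tikka and Karvanen [2017] simplify a class of formulas produced by ID.

For a fixed state space, validity is a decidable question of real algebra, although the associated logics have very high complexity [van der Zander et al., 2023]. With unrestricted ranges, sufficiently rich logics with summation are undecidable [Ibeling et al., 2024]. To our knowledge, no decision procedure was known for the validity of a general estimand over all finite state spaces.

**Results.** We consider linear combinations of sum–product–quotient formulas, with arbitrary nesting. Identities must hold in all positive models with finite state spaces. In this setting we prove three results.

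1. Every true identity between such formulas, in observational or interventional probabilities, follows from the do-calculus and ordinary algebra. Two formulas are equivalent exactly when they have the same normal form (Theorem 1).
2. Verification is polynomial-time equivalent to graph isomorphism (Theorem 2). All valid estimands arise from the ID estimand by algebra and a finite list of observational identities (Corollary 1).
3. Equality of asymptotic variances is decidable. So is a strong form of dominance that includes the back-door and front-door rules above (Theorem 3).

Without division, the algebraic core of Theorem 1 is the classical fact that homomorphism counts distinguish finite structures [Lovász, 1967]. That fact also underlies equivalence tests for database queries and sum–product expressions [Chaudhuri and Vardi, 1993, Wang et al., 2020]. Estimands, however, divide by sums inside other sums. Our main technical contribution is a linear independence theorem that allows such nested division.

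## 2 BACKGROUND

**Models and causal diagrams.** A causal diagram $\mathcal G$ is an acyclic graph on $n$ observed variables $\boldsymbol V$, with directed edges for direct causes and bidirected edges for shared latent causes [Pearl, 2009]. A *model* is a structural causal model compatible with $\mathcal G$ in which the observed variables have finite state spaces and $P(\boldsymbol v)>0$ for all $\boldsymbol v$. The sizes of the state spaces vary from model to model. Interventional probabilities are also positive, since $P(a\mid do(b))\ge P(a,b)$.

**Terms and expressions.** Each variable $V$ has an unlimited supply of *indices* $v,v',\dots$ of *type* $V$, which range over its states. A *probability* is $P(a\mid do(b))$, where $a$ and $b$ are lists of indices, all of different types. The list $b$ may be empty. *Terms* are built from $1$ and probabilities by the operations

$$t\cdot t',\qquad t^{-1},\qquad \sum_v t .$$

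Conditional probabilities abbreviate quotients, and $|V|$ abbreviates $\sum_v 1$. The *depth* of a term is its greatest number of nested inverses.

An *expression* is an explicitly listed linear combination of terms with rational coefficients. A denominator may thus contain nested summations, but no plus or minus sign. Back-door, front-door and ID formulas are terms. Their weighted averages with rational weights are expressions.

**Estimands.** Two expressions are *equivalent* if they agree in every model at all values of their free indices. An *estimand* is an expression without interventions. It is *valid* if it is equivalent to the query $P(y\mid do(x))$. Treatments and outcomes may be sets of variables.

**Derivations.** An equation is *derivable* if it follows, by substituting equals for equals, from these rules:

- *Algebra:* the laws of a commutative algebra over $\mathbb Q$; $t\,t^{-1}=1$; renaming summation indices; exchanging sums; and linearity of $\sum_v$, including moving a factor in which $v$ is not free.
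- *Marginalization:* $\sum_vP(v,a\mid do(b))=P(a\mid do(b))$, where the probability of the empty list is $1$.
- The three rules of the *do-calculus* for $\mathcal G$.

Derivable equations hold in every model.

**C-factors.** The *c-components* of $\boldsymbol A\subseteq\boldsymbol V$ are its connected components under the bidirected edges within $\boldsymbol A$. Its *c-factor* is

$$Q[\boldsymbol A]=P\big(\boldsymbol a\mid do(pa(\boldsymbol A)\setminus\boldsymbol A)\big).$$

It has one index for each member of $\boldsymbol A\cup pa(\boldsymbol A)$.

## 3 EQUIVALENT ESTIMANDS

We start from three known identities. Appendix A.1 recalls their derivation.

**Lemma 1.** *[Tian and Pearl, 2002, Huang and Valtorta, 2006] The following equations are derivable:*

$$P(\boldsymbol a\mid do(\boldsymbol b))=\sum_{\boldsymbol v\setminus(\boldsymbol a\cup\boldsymbol b)}Q[\boldsymbol V\setminus\boldsymbol B],\tag{1}$$

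$$Q[\boldsymbol A]=\prod_{\boldsymbol S\text{ a c-component of }\boldsymbol A}Q[\boldsymbol S],\tag{2}$$

$$\sum_vQ[\boldsymbol A]=Q[\boldsymbol A\setminus\{V\}]\quad\text{if }V\in\boldsymbol A\text{ has no child in }\boldsymbol A.\tag{3}$$

We will show that these identities and cancellation account for all equivalences. To do so, we move sums as far outward as division permits.

**Networks.** A *symbol* is a c-factor $Q[\boldsymbol S]$ of a nonempty, bidirected-connected set, with its indices filled in. A *network* $H$ consists of a finite set $B(H)$ of bound indices and a finite multiset of factors. It denotes the sum over $B(H)$ of the product of the factors. Each factor is one of the following:

- a symbol;
- the inverse of a symbol;
- the inverse $A^{-1}$ of an atom $A$, which we then call a *denominator* of $H$.

A factor *contains* its free indices. Two indices are *adjacent* if some factor contains both. An *atom* is a network whose bound indices form a nonempty connected set and whose factors each contain a bound index. These definitions are recursive, with finite nesting.

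We write $H\cong H'$ if the networks differ only by a type-preserving renaming of bound indices, at any level. Free indices are never renamed. For $C\subseteq B(H)$, let $H|C$ be the network with bound indices $C$ and with all factors of $H$ that contain an index in $C$.

**Reductions.** Each of the following steps preserves the value of a network.

- **R1.** Delete a bound index $v$ contained in no factor, and multiply by the scalar $|V|$.
- **R2.** Cancel a symbol against its inverse.
- **R3.** If $A^{-1}$ is a factor and $H|C\cong A$, delete $A^{-1}$, the indices $C$, and the factors of $H|C$.
- **R4.** Suppose a bound index $v$ lies in exactly one factor, this factor is a symbol $Q[\boldsymbol S]$, and $V\in\boldsymbol S$ has no child in $\boldsymbol S$. Delete $v$ and replace the factor by the c-factors of the c-components of $\boldsymbol S\setminus\{V\}$.

R1–R3 are algebra, and R4 combines (2) and (3). A network is *normal* if no reduction applies to it or, recursively, to its denominators. A *normal form* is a linear combination of pairwise non-isomorphic normal networks, whose coefficients are nonzero Laurent polynomials over $\mathbb Q$ in the numbers $|V|$.

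**Algorithm 1** Normal Form

**Require:** Diagram $\mathcal G$, expression $E$
**Ensure:** A normal form of $E$

1. **Translate:** Replace each probability by a network using (1) and (2), and reduce it.
2. **Combine:** Process each term from the inside out, keeping its scalar separately. After each operation, apply R1–R4 until none applies.
   - For a product, rename bound indices apart and merge the networks.
   - For $\sum_v$, add $v$ to the bound indices.
   - For an inverse, split $H$ into the atoms $H|C$, for $C$ a connected component of $B(H)$, and the factors containing no bound index. Invert each and multiply.
3. **Collect:** Add the coefficients of isomorphic networks and discard zeros.
4. **return** the resulting linear combination.

Every new denominator is a connected part of a normal network, so it is normal. Define the *weight* of a network as its number of bound indices plus the sum of $|\boldsymbol S|$ over its symbols, counted at all levels. Each reduction lowers the weight, so the algorithm terminates. Its output is derivably equal to $E$.

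**Theorem 1.** *Let $E,E'$ be expressions for a diagram $\mathcal G$ on $n$ variables, with total length $\ell$ and depth at most $d$. The following statements are equivalent.*

*(a) $E$ and $E'$ agree in every positive model with finite state spaces.*

*(b) Their normal forms coincide, up to isomorphism of networks.*

*(c) $E=E'$ is derivable by algebra, marginalization and the do-calculus.*

*(d) They agree in every positive model with at most $(\ell n)^{c(d+1)}$ states per observed variable, where $c$ is an absolute constant.*

*In particular, every valid estimand is derivable from its query.*

*Proof.* See Appendix A. □

The difficulty is to exclude accidental identities between different normal networks. For a large prime $p$, we write each denominator as $A^{-1}=A^{p-1}/A^p$. In characteristic $p$, the $p$-th powers act as coefficients and can be set aside. This device is classical for rational functions over finite fields (see, e.g., Furstenberg [1967]). Here it leaves a large network without denominators. We prove that this network determines the original one, and that its number of automorphisms is not divisible by $p$.

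Theorem 1 starts from a given formula. It therefore does not conflict with Kivva et al. [2026], who exhibit an effect that is determined by a collection of marginals but cannot be reached from them by the do-calculus.

**Theorem 2.** *Equivalence of two expressions, and hence validity of an estimand, can be decided in polynomial time with an oracle for graph isomorphism. Conversely, graph isomorphism reduces in polynomial time to the validity of a single-term estimand for the diagram $X\to Y$.*

*Proof.* See Appendix B. □

Graph isomorphism is decidable in quasi-polynomial time [Babai, 2016], so verification is too.

**Enumerating estimands.** Let $\mathcal I$ be the smallest family that contains the c-components of $\boldsymbol V$ and is closed under the following step: delete from $\boldsymbol S$ a variable with no child in $\boldsymbol S$, and take the c-components of the remainder.

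For each $\boldsymbol S\in\mathcal I$, the formulas of Tian and Pearl [2002] give an observational term $q_{\boldsymbol S}$ equivalent to $Q[\boldsymbol S]$. Fix one such term. Remove any surplus free index $w$ by averaging with $|W|^{-1}\sum_w$. The *basic constraints* of $\mathcal G$ are the finitely many equations

$$P(\boldsymbol v)=\prod_{\boldsymbol S}q_{\boldsymbol S},\qquad\sum_vq_{\boldsymbol S}=\prod_{\boldsymbol S'}q_{\boldsymbol S'}.\tag{4}$$

The first product is over the c-components of $\boldsymbol V$. In the second equation, $\boldsymbol S\in\mathcal I$, the variable $V\in\boldsymbol S$ has no child in $\boldsymbol S$, and $\boldsymbol S'$ ranges over the c-components of $\boldsymbol S\setminus\{V\}$.

Let $\boldsymbol D$ be the set of ancestors of $\boldsymbol Y$, including $\boldsymbol Y$, after $\boldsymbol X$ is deleted. Write $\Psi_{ID}=\sum_{\boldsymbol d\setminus\boldsymbol y}\prod_{\boldsymbol S}q_{\boldsymbol S}$, with the product over the c-components of $\boldsymbol D$.

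**Corollary 1.** *For an identifiable query, the valid estimands are exactly the expressions obtainable from $\Psi_{ID}$ by algebra, marginalization and (4). They can be enumerated so that no two listed estimands agree on all positive distributions.*

*Proof.* On an estimand, Algorithm 1 meets only sets in $\mathcal I$. Replacing each $Q[\boldsymbol S]$ by $q_{\boldsymbol S}$ turns its run into a derivation from the stated rules. The normal form of the query is $\sum_{\boldsymbol d\setminus\boldsymbol y}\prod_{\boldsymbol S}Q[\boldsymbol S]$. By Theorem 1, the derivation for any valid estimand therefore ends at $\Psi_{ID}$. Conversely, all the rules hold in every model.

To enumerate, generate estimands in order of length and keep the valid ones. Remove duplicates by testing equivalence in a complete DAG, whose models give all positive distributions. □

Evans [2018] showed that the nested Markov constraints [Richardson et al., 2023] describe a discrete latent-variable model up to inequalities. The argument above gives a counterpart for formulas: every observational identity in our language is an algebraic consequence of marginalization and (4).

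## 4 COMPARING THE VARIANCE OF ESTIMANDS

The plug-in estimator evaluates an estimand $\Psi$ at the empirical distribution. Write $\nabla\Psi(\boldsymbol v)=\partial\Psi/\partial P(\boldsymbol v)$. By the delta method, two plug-in estimators have asymptotic covariance

$$\gamma(\Psi,\Psi')=\mathrm{Cov}_P\big(\nabla\Psi(\boldsymbol V),\nabla\Psi'(\boldsymbol V)\big).$$

The asymptotic variance is $\sigma^2(\Psi)=\gamma(\Psi,\Psi)$. Raichev et al. [2026] evaluate this quantity numerically at an estimated distribution. Treating it as an expression lets us reason about all distributions at once.

Say that $\Psi$ *strongly dominates* $\Psi'$ if, in every model,

$$\sigma^2(\Psi)\le\sigma^2\big((1-\lambda)\Psi+\lambda\Psi'\big)\quad\text{for all }\lambda\in\mathbb R.\tag{5}$$

Taking $\lambda=1$ gives ordinary dominance. Strong dominance also says that combining $\Psi$ with $\Psi'$ brings no gain, so $\Psi'$ can be discarded from the pair.

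**Theorem 3.** *Let $\Psi,\Psi'$ be valid estimands that together have at most one free index of each type. Each of the following properties can be decided in polynomial time with an oracle for graph isomorphism.*

*(a) Their asymptotic variances are equal in every model.*

*(b) Their influence functions are equal in every model.*

*(c) $\Psi$ strongly dominates $\Psi'$.*

*Whenever (c) holds, the identity $\sigma^2(\Psi')-\sigma^2(\Psi)=\sigma^2(\Psi'-\Psi)$ is derivable.*

*Proof.* See Appendix C. □

The structural rules discussed by Raichev et al. [2026] are instances of (c). In their front-door theorem, and in the back-door rule for deleting covariates, the better influence function is a conditional expectation of the worse one. In the back-door rule for adding covariates, the difference of the influence functions is orthogonal to the better one. Each property implies (5). Theorem 3 recognizes every comparison of this kind, including those between nested estimands or estimands of different families.

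## 5 WORKED EXAMPLES

**Front-door diagram.** Let $X\to Z\to Y$ and $X\leftrightarrow Y$. After translation and cancellation, the front-door formula becomes

$$\sum_{z,x'}Q[Z](z,x)\,Q[X,Y](x',y,z).$$

R4 removes $x'$ and leaves $\sum_zQ[Z](z,x)\,Q[Y](y,z)$, the normal form of the query. The formula $\sum_zP(y\mid x,z)P(z)$ instead becomes

$$\sum_{z,x'}Q[X,Y](x,y,z)\,Q[X](x)^{-1}\,Q[X](x')\,Q[Z](z,x').$$

This network is normal and differs from that of the query. Theorem 1 shows that the formula is invalid, with no need to construct a counterexample.

**A family of ratio estimands.** Let $W\to R\to X\to Y$, with $W\leftrightarrow X$ and $W\leftrightarrow Y$. For any observational term $h(r,x)$, consider

$$\frac{\sum_{r,w}h(r,x)P(w)P(x,y\mid w,r)}{\sum_{r,w}h(r,x)P(w)P(x\mid w,r)}.$$

R4 removes $w$ from both sums. The common factor $\sum_rh(r,x)Q[X](x,r)$ then cancels, leaving the query $Q[Y](y,x)$. Every choice of $h$ is therefore valid.

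**Binary models do not suffice.** In the diagram $X\to Y$, define the matrices

$$M(x,x')=\sum_yP(x,y)P(x',y)^2,\qquad N(x,x')=\sum_yP(x,y)P(x',y)^3,$$

and the term

$$\Psi=P(y\mid x)\,\frac{\mathrm{tr}(MMNMNN)}{\mathrm{tr}(MMNNMN)}.$$

For two $2\times2$ matrices, the trace of a word is a polynomial in $\mathrm{tr}\,M$, $\mathrm{tr}\,N$, $\mathrm{tr}\,MN$, $\det M$ and $\det N$. It is thus unchanged when the word is reversed. The two words above are reverses up to rotation, so $\Psi$ is correct whenever $X$ is binary.

The normal forms of the traces are cycles. Their exponents fix an orientation and spell the two cyclic words, which differ. Hence $\Psi$ is invalid, although no experiment with binary variables could detect this.

## 6 CONCLUSION

For sum–product–quotient formulas and their linear combinations, validity over all finite state spaces has a complete description. A formula is correct exactly when four reductions bring it to the normal form of the query. This extends the completeness of the do-calculus from one estimand per query to all estimands in the language. It also makes their enumeration, and exact identities between their variances, algorithmic.

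The results have three limits. They do not cover plus or minus signs inside denominators. They do not describe the extra identities that hold for a particular small state space. Finally, Theorem 3 decides strong dominance but not ordinary dominance, which is an inequality. When strong dominance fails, the data-based comparisons of Raichev et al. [2026] remain available.

# Appendix

## A PROOF OF THEOREM 1

We first recall the derivation of Lemma 1. We then prove linear independence for networks of unconstrained tables (A.2 and A.3) and transfer it to causal models (A.4 and A.5).

### A.1 Derivation of Lemma 1

Rule 3 gives $Q[\boldsymbol A]=P(\boldsymbol a\mid do(\boldsymbol v\setminus\boldsymbol a))$. Equation (1) follows by marginalization. Equation (3) follows by marginalization and another use of Rule 3.

For (2), order $\boldsymbol A$ topologically. Let $\boldsymbol S$ be the c-component of its $i$-th variable $V_i$. By (3),

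$$Q[\boldsymbol A_{\le i}]/Q[\boldsymbol A_{<i}]=P\big(v_i\mid\boldsymbol a_{<i},do(\boldsymbol v\setminus\boldsymbol a_{\le i})\big).$$

Rule 2 turns the observations of $\boldsymbol A_{<i}\setminus\boldsymbol S$ into interventions. Indeed, in the graph prescribed by that rule, a path from $V_i$ can leave $\boldsymbol S_{\le i}$ only along a directed edge whose tail is conditioned on. The ratio therefore equals $Q[\boldsymbol S_{\le i}]/Q[\boldsymbol S_{<i}]$. Multiplying over $i$ gives (2).

### A.2 Expanding denominators

In A.2 and A.3, symbols are entries of arbitrary tables with typed indices. A network is *reduced* if none of R1–R3 applies at any level. Its *size* is its number of symbol occurrences and bound indices, counted at all levels. Its *height* is its greatest number of nested denominators. If $H$ is reduced, so is every $H|C$.

Fix an integer $s\ge2$ and a prime $p>2s$. For a reduced network $H$ of size at most $s$, define its *expansion* $\widehat H$ recursively:

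1. Keep the bound indices, the symbols and the inverse symbols of $H$.
2. Group the denominators into isomorphism classes.
3. If $A^{-1}$ occurs $k$ times, replace these factors by $p-k$ copies of $\widehat A$, each with fresh bound indices.

The network $\widehat H$ has no denominators, though it may have inverse symbols. We call $B(H)$ its *top indices*. A *copy* means the set of all bound indices of one of the copies in step 3.

The following facts hold by induction.

- If $A$ is an atom, then $\widehat A$ is an atom with the same free indices. Hence the copies are the connected components of $B(\widehat H)\setminus B(H)$. The neighbors of a copy of $\widehat A$ are exactly the free indices of $A$.
- Every bound index of $\widehat H$ lies in a symbol.
- Every symbol of $\widehat H$ has a nonzero net exponent in $[-s,s]$. This is because a symbol introduced by a copy contains an index of that copy.

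**Lemma 2.** *Let $H,H'$ be reduced networks of size at most $s$. Every isomorphism $\widehat H\to\widehat{H'}$ preserves top indices, maps copies to copies, and induces an isomorphism $H\to H'$. The same holds recursively within the copies. Moreover, $p$ does not divide $|\mathrm{Aut}(\widehat H)|$.*

Here automorphisms are regarded as permutations of the bound indices.

*Proof.* We use induction on the larger of the two sizes, keeping $s$ and $p$ fixed.

Call a nonempty connected set $K\subseteq B(\widehat H)$ *repeated* if there are more than $s$ pairwise disjoint sets $K_1=K,K_2,\dots$ with $\widehat H|K_i\cong\widehat H|K$. This property depends only on $\widehat H$. We claim that the top indices are exactly the bound indices lying in no repeated set.

Every copy is repeated, because $p-k>s$. Suppose that some repeated set $K$ contains a top index. Let $Z$ be the set of free indices of $\widehat H|K$. Isomorphisms fix free indices, so each $K_i$ has neighbor set $Z$ and is a connected component of $B(\widehat H)\setminus Z$. There are at most $s$ top indices, so one of the sets, say $K_2$, contains none. We distinguish two cases.

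*Case 1: some $z\in Z$ belongs to a copy $J$ of $\widehat A$.* The set $K_2\cup\{z\}$ is connected and has no top index, so it lies in $J$. Consequently

$$|K|=|K_2|<|J|,$$

and every index of $Z$ lies in $J$ or is a free index of $A$.

The set $K\cup\{z\}$ is also connected. A path within it from $z$ to a top index must leave $J$ through a free index $a$ of $A$, and then $a\in K$. Take another copy $J'$ of $\widehat A$. It is connected, adjacent to $a$, and disjoint from $Z$. Thus $J'\subseteq K$, which gives $|K|\ge|J|$, a contradiction.

*Case 2: $Z$ meets no copy.* Then $K_2$ is an entire copy of $\widehat A$, for some denominator $A$ with free indices $Z$. Put $C=K\cap B(H)$. The set $K$ consists of $C$ and all copies adjacent to $C$. Therefore

$$\widehat{H|C}=\widehat H|K\cong\widehat A.$$

Since $Z\cap C=\varnothing$, the factor $A^{-1}$ does not belong to $H|C$. Both $A$ and $H|C$ are thus reduced and smaller than $H$. By induction $H|C\cong A$, so R3 applies to $H$. This contradiction proves the claim.

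The claim holds for $H'$ as well. An isomorphism $\widehat H\to\widehat{H'}$ therefore preserves top indices and maps copies to copies. Identify the top indices through this isomorphism. By induction, corresponding copies come from isomorphic atoms. The numbers $p-k$ of copies in corresponding classes agree, so the multiplicities $k$ agree. The symbols that contain no index of a copy also correspond. Hence $H\cong H'$.

Finally, $\mathrm{Aut}(\widehat H)$ acts on the top indices. The order of its image divides $s!$. The kernel permutes the copies within each class and acts by automorphisms on each copy. Its order is

$$\prod_A(p-k_A)!\;|\mathrm{Aut}(\widehat A)|^{\,p-k_A}.$$

Since $s<p$ and $k_A\ge1$, induction shows that neither order is divisible by $p$. □

### A.3 Linear independence

**Proposition 1.** *Let $H_1,\dots,H_r$ be pairwise non-isomorphic reduced networks of size at most $s$ and height at most $h$, with at most $f$ free indices in total. Let $p>2s$ be prime. Suppose that the number of states of each type is at least $sp^h+f$ and is not divisible by $p$. Give distinct values to distinct free indices of the same type. Then $H_1,\dots,H_r$ are linearly independent over $\mathbb Q$ as rational functions of the table entries.*

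*Proof.* Write $T$ for the collection of all table entries, regarded as indeterminates. Suppose that $\sum_i\alpha_iH_i=0$, with integer coefficients whose greatest common divisor is $1$.

**Step 1: reduce modulo $p$.** Let $\mathcal O$ be the ring of fractions $g/g'$ with $g,g'\in\mathbb Z[T]$ and $p\nmid g'(1,\dots,1)$. At $T=1$, every network evaluates to a product of integer powers of the state counts. By induction on height, every network is therefore a unit of $\mathcal O$, at every assignment of its free indices.

Reduction modulo $p$ is a ring homomorphism from $\mathcal O$ to the field $F=\mathbb F_p(T)$. The relation thus holds in $F$, and all denominators remain nonzero there.

**Step 2: expand.** Apply $A^{-k}=A^{p-k}(A^{-1})^p$ recursively and distribute the products. This gives

$$H=\sum_\phi T^\phi\,c_H(\phi)^p.\tag{6}$$

Here $\phi$ ranges over assignments of states to $B(\widehat H)$, and $T^\phi$ is the Laurent monomial formed by the factors of $\widehat H$. The remaining factor is defined recursively by

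$$c_H(\phi)=\prod_A\Big(A(\phi)^{-1}\prod_{J\text{ a copy of }\widehat A}c_A(\phi_J)\Big).$$

The outer product is over the classes of denominators. The assignment $\phi_J$ gives the values of $J$ and of the free indices of $A$.

Each $c_H(\phi)$ is nonzero in $F$. By Lemma 2, it is unchanged when $\phi$ is composed with an automorphism of $\widehat H$.

**Step 3: isolate one network.** Over the subfield $F^p=\mathbb F_p(T^p)$ of $p$-th powers, the field $F$ has a basis consisting of the monomials with all exponents in $\{0,\dots,p-1\}$. Each summand of (6) lies in a single component of this decomposition. The component is determined by the exponents of $T^\phi$ modulo $p$.

Among the networks with $p\nmid\alpha_i$, choose one, say $H_1$, whose expansion has the most bound indices. It has at most $sp^h$ of them. We can therefore assign them distinct states that avoid the values of the free indices. Call this assignment $\iota$.

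Consider a summand $\phi$ of some $H_i$ with $p\nmid\alpha_i$ that lies in the component of $T^\iota$. Every state used by $\iota$ appears in an entry whose exponent in $T^\iota$ is nonzero modulo $p$. So $\phi$ must use all these states. By the choice of $H_1$, it is a bijection onto them.

The exponents of $T^\phi$ and $T^\iota$ now lie in $[-s,s]$ and are congruent modulo $p>2s$. They are therefore equal, and $\iota^{-1}\phi$ is an isomorphism $\widehat{H_i}\to\widehat{H_1}$. Lemma 2 gives $i=1$.

The component of the relation is consequently

$$\alpha_1\,|\mathrm{Aut}(\widehat{H_1})|\;T^\iota\,c_{H_1}(\iota)^p.$$

By Lemma 2 this is nonzero in $F$, a contradiction. □

### A.4 From c-factors to unconstrained tables

Introduce one latent variable for each bidirected edge, and one private latent variable for each observed variable. Make them independent and uniform on finite sets, and give each its own type. For arbitrary positive tables $T_V$, define

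$$P(v\mid pa_V,u_V)=\frac{T_V(v,pa_V,u_V)}{Z_V(pa_V,u_V)},\qquad Z_V=\sum_{v'}T_V(v',pa_V,u_V).$$

This is a positive model of $\mathcal G$. In it, $Q[\boldsymbol S]$ is a positive rational constant times

$$L_{\boldsymbol S}=\sum_{u_{\boldsymbol S}}\ \prod_{V\in\boldsymbol S}T_V\,Z_V^{-1},$$

where $u_{\boldsymbol S}$ lists the latent parents of $\boldsymbol S$. The constant depends only on the latent state counts.

If $\boldsymbol S$ is bidirected-connected, then $L_{\boldsymbol S}$ is an atom with the same free indices as $Q[\boldsymbol S]$. It is reduced, because its bound indices are latent while the bound index of each $Z_V$ is observed.

For a network $H$ of c-factors, define a network $\tau H$ of tables as follows.

- Replace each symbol $Q[\boldsymbol S]$ by the factors of $L_{\boldsymbol S}$, with fresh bound latent indices. Call these indices a *cluster*.
- Replace each $Q[\boldsymbol S]^{-1}$ by $L_{\boldsymbol S}^{-1}$.
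- Replace each $A^{-1}$ by $(\tau A)^{-1}$.

This map takes atoms to atoms and preserves free indices. In the model above, $H$ equals $\tau H$ times a positive rational constant.

**Lemma 3.** *If $\tau H\cong\tau H'$, then $H\cong H'$. If $H$ is normal, then $\tau H$ is reduced.*

*Proof.* The clusters are the connected components of the latent bound indices. The tables touching a cluster determine its symbol $Q[\boldsymbol S]$, including the indices.

The three kinds of denominator can also be told apart. An atom $Z_V$ has a latent free index. An atom $L_{\boldsymbol S}$ has only observed free indices and only latent bound indices. An atom $\tau A$ has only observed free indices and at least one observed bound index. Recursively, $H$ can thus be recovered from $\tau H$ up to isomorphism.

Now let $H$ be normal. By induction, the denominators of $\tau H$ are reduced. R1 does not apply to $\tau H$, since every bound index lies in a factor. R2 does not apply, since no table symbol is inverted. Suppose that R3 applies, so that $(\tau H)|C\cong D$ for a denominator $D$.

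First let $D=Z_V$. Then $C$ is a single observed index $v$ lying in exactly one factor, namely $T_V(v,\dots)$. In $H$, this index lies in exactly one factor $Q[\boldsymbol S]$, and $V\in\boldsymbol S$ has no child in $\boldsymbol S$. Thus R4 applies to $H$.

Otherwise $D$ has no latent free index. Then $C$ contains every latent index adjacent to it. So $C$ consists of a set $C_0$ of observed indices and some entire clusters, including all clusters adjacent to $C_0$. Recall also that $C$ is connected.

- If $C_0=\varnothing$, then $C$ is a single cluster and $D=L_{\boldsymbol S}$. The network $H$ contains a symbol and its inverse, so R2 applies to $H$.
- If $C_0\ne\varnothing$, then $(\tau H)|C=\tau(H|C_0)$, and $D=\tau A$ for a denominator $A$ of $H$. The first part of the lemma gives $H|C_0\cong A$, so R3 applies to $H$.

Each case contradicts normality. □

### A.5 Completing the proof

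Algorithm 1 uses only derivable equations, so (b) implies (c). Soundness of the rules gives (c) ⇒ (a), and (a) ⇒ (d) is immediate.

Suppose that (b) fails. Then

$$E-E'=\sum_{i=1}^r\beta_iH_i,\qquad r\ge1,$$

where the $H_i$ are pairwise non-isomorphic normal networks and the $\beta_i$ are nonzero Laurent polynomials in the observed state counts.

Translating a probability creates weight at most $2n$. Every network in the algorithm therefore has weight at most $2n\ell$. The exponents in each $\beta_i$ are at most $2n\ell$ in absolute value, since each scalar comes from a deleted index.

The atom $L_{\boldsymbol S}$ has size at most $(n+3)|\boldsymbol S|$. Hence each $\tau H_i$ has size at most $s=2n(n+3)\ell$. Each inverse adds at most one level of nesting, and the $Z_V$ add one more, so the height is at most $d+1$.

Choose a prime $p$ with $2s<p\le4s$. Let $\mathcal N$ consist of the first $2s+1$ integers that are at least $sp^{d+1}+\ell$ and are not divisible by $p$. A nonzero Laurent polynomial with exponents in $[-s,s]$ cannot vanish on all of $\mathcal N^n$. Choose observed state counts in $\mathcal N$ at which $\beta_1\ne0$, and any latent state counts in $\mathcal N$.

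By Lemma 3 and Proposition 1, the networks $\tau H_i$ are linearly independent when the free indices take distinct values. Thus $E-E'$ is a nonzero rational function of the tables, and it is nonzero at some positive tables. These tables give a model in which $E\ne E'$, with $(\ell n)^{O(d+1)}$ states per observed variable. So (d) fails. □

## B PROOF OF THEOREM 2

**Upper bound.** Encode a network as a colored graph. Use one node for each nested network, factor, argument position and index. Join them according to nesting, binding and occurrence. Let the colors record the node kind, nesting level, symbol, sign, position and type, and give each free index its own color. Two networks are isomorphic exactly when their encodings are. Isomorphism of colored graphs reduces in polynomial time to graph isomorphism.

Every network in Algorithm 1 has weight at most $2n\ell$, and each reduction lowers the weight. The algorithm therefore takes polynomially many steps. R1, R2 and R4 can be tested directly.

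For R3, let $A$ be a denominator with free indices $Z$. If $H|C\cong A$, then $C$ is connected and has neighbor set $Z$. So $C$ is a connected component of $B(H)\setminus Z$, and one oracle call per component suffices. Collecting terms and comparing normal forms takes polynomially many further calls. Theorem 1 gives correctness.

**Lower bound.** Given a nonempty graph, add two vertices adjacent to all others, and form the vertex–edge incidence graph $J$ of the result. This bipartite graph has minimum degree at least two. Two input graphs are isomorphic exactly when the resulting bipartite graphs have a side-preserving isomorphism.

For the diagram $X\to Y$, put

$$h_J=\sum_{(x_i),(y_j)}\ \prod_{ij\in J}P(x_i,y_j).$$

Each probability becomes $Q[X](x_i)\,Q[Y](y_j,x_i)$. The resulting network has no inverses, and every index lies in at least two factors. It is therefore normal, and its $Q[Y]$ factors determine $J$. By Theorem 1, the term $P(y\mid x)\,h_J/h_{J'}$ is valid exactly when $J$ and $J'$ have a side-preserving isomorphism. □

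## C PROOF OF THEOREM 3

We first show that $\gamma(\Psi,\Psi')$ is an expression that can be computed in polynomial time. Differentiate with respect to $P(\boldsymbol v)$, where $\boldsymbol v$ is a list of fresh indices. Use the product rule together with

$$\nabla P(\boldsymbol a)=\mathbb 1\{\boldsymbol v_{\boldsymbol A}=\boldsymbol a\},\qquad\nabla(t^{-1})=-t^{-1}t^{-1}\nabla t,\qquad\nabla\sum_wt=\sum_w\nabla t.$$

A term of length $\ell$ yields at most $\ell$ signed summands, each of length $O(\ell^2)$. Each summand has one indicator, and this indicator lies outside every inverse.

Substitute these derivatives into

$$\gamma(\Psi,\Psi')=\sum_{\boldsymbol v}P(\boldsymbol v)\nabla\Psi\,\nabla\Psi'-\Big(\sum_{\boldsymbol v}P(\boldsymbol v)\nabla\Psi\Big)\Big(\sum_{\boldsymbol v}P(\boldsymbol v)\nabla\Psi'\Big)$$

and distribute. There are polynomially many summands. In each one, rename bound indices apart and move to the front all sums that enclose an indicator.

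An equality involving a bound index can now be removed by substitution. Any remaining equality compares a free index with itself, because there is at most one free index of each type. No indicators remain, so $\gamma(\Psi,\Psi')$ is an expression of polynomial length.

Property (a) says that $\sigma^2(\Psi)-\sigma^2(\Psi')$ is equivalent to zero. The influence function is the centered gradient and $P$ is positive, so property (b) says that $\sigma^2(\Psi'-\Psi)$ is equivalent to zero. For (c), expand

$$\sigma^2\big((1-\lambda)\Psi+\lambda\Psi'\big)=\sigma^2(\Psi)+2\lambda\,\gamma(\Psi,\Psi'-\Psi)+\lambda^2\sigma^2(\Psi'-\Psi).$$

As in Hausman [1978], this quadratic is minimized at $\lambda=0$ exactly when $\gamma(\Psi,\Psi'-\Psi)=0$. All three properties are thus equivalences of expressions, and Theorem 2 decides them.

If (c) holds, taking $\lambda=1$ gives the stated variance identity in every model. By Theorem 1, it is derivable. □
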